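\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vth}{\bm\theta}\newcommand{\vga}{\bm\gamma}
\newcommand{\mA}{\mathbf A}\newcommand{\mD}{\mathbf D}
\newcommand{\mG}{\mathbf G}\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}\newcommand{\mP}{\mathbf P}
\newcommand{\mT}{\mathbf T}\newcommand{\mV}{\mathbf V}
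\newcommand{\mPh}{\mathbf\Phi}

\begin{document}
\title{Simulating interactive compression of subspace data\\ by random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimensionality-reduced subspace clustering keeps a random linear projection of each data point and discards the rest. We ask whether nonlinear or interactive compression can retain more. We consider arbitrary subspaces of dimension at least $d$, placed in the ambient space by a Gaussian matrix known to the decoder only. We prove that the outcome of every $k$-bit two-way protocol between encoder and decoder can be reproduced, within total variation distance $\delta$, from a projection of the point to $O(k+\log(1/\delta))$ dimensions, provided that $k+\log(1/\delta)$ is at most a small constant times $d$. The projection can be quantized to $O(k+\log(1/\delta))$ bits without reference to the protocol. As a consequence, a decoder that knows $L$ subspaces of dimension $d$ and pairwise affinity at most $\alpha\in(0,1)$ needs $\Theta\big(\sqrt{d\log(L/\delta)/(1-\alpha^2)}\big)$ bits to assign a point with error probability $\delta\le 1/10$. This holds in the worst case over arrangements and ambient dimensions, when $\log(L/\delta)$ is at most a small constant times $d(1-\alpha^2)$. The proofs rest on a decomposition of Gaussian probabilities of product sets into nonnegative combinations of Gaussian channel likelihoods.
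\end{abstract}

\section{Introduction}

High-dimensional data often lie near a union of subspaces $S_1,\dots,S_L$ of $\R^m$, and subspace clustering asks which points share a subspace. When points are costly to store or transmit, one replaces each point $\vy$ by $\mPh\vy$, with $\mPh\in\R^{p\times m}$ random. Heckel, Tschannen, and B\"olcskei \cite{HTB14,HTB17} showed that several clustering algorithms retain their guarantees when $p$ is of the order of the subspace dimension $d$, up to logarithmic factors. Their conditions trade $p$ against the affinities between the subspaces. The number of linear measurements needed when the subspaces are known is studied in \cite{Reb}.

These results take linear compression as given. The holder of a point could instead apply any nonlinear map, or answer questions that the decoder chooses adaptively from what it knows about the subspaces. This paper compares random projection with all such schemes at once. We treat budgets below the subspace dimension, where the point cannot be reconstructed and the encoder has to choose what to keep.

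One instance of this comparison has a long history. In the vector-in-subspace problem, one party holds a unit vector, the other holds a subspace $H$ of dimension $m/2$, and they must decide whether the vector lies in $H$ or in $H^\perp$. Raz \cite{Raz} gave a one-way protocol with $O(\sqrt m)$ bits. Klartag and Regev \cite{KR} proved that two-way protocols need $\Omega(m^{1/3})$ bits, and Grupel \cite{Gru} obtained $\Omega(\sqrt m)$ for a restricted class. Wang \cite{Wang} recently proved $\Omega(\sqrt m)$ in general. In a similar vein, interaction does not improve the order of the minimax error in estimating a scalar correlation \cite{HLPS}.

Each of these lower bounds concerns a particular task. We prove instead that the protocol itself can be simulated, whatever it is meant to achieve. Statements of this kind are known as lifting theorems. For discrete inputs composed with a gadget of growing size, they turn product sets into nonnegative juntas \cite{GLMWZ,KMR} and protocols into decision trees \cite{GPW}. We borrow from \cite{GLMWZ,KMR} the idea of seeking a nonnegative decomposition of every product set. Here, however, the simulator receives a single nonadaptive observation in Gaussian noise, and only a constant factor is lost.

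\paragraph*{Notation}
Vectors and matrices are set in boldface. We write $|\vx|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|f\|_q$ for the $L^q$ norm of a function of independent standard Gaussian variables or uniform signs. The positive and negative parts of $f$ are $f^+$ and $f^-$. The symbol $\ve$ always denotes a fresh standard Gaussian vector of the appropriate dimension. Logarithms are natural, and $c,C$ are positive numerical constants that may change between occurrences. All maps are measurable.

\section{Formal problem statement and contributions}

A sensor holds a point $\vy$ from one of the subspaces $S_\ell$. A server knows the subspaces, but neither $\vy$ nor $\ell$. The two exchange at most $k$ bits, in any number of rounds and with unlimited computation. Lower bounds against such a server also apply to a server that has to learn the subspaces from other data points.

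Our first result, Theorem~\ref{th:sim}, concerns subspaces with arbitrary relative geometry that are placed in $\R^m$ by a Gaussian matrix known to the server. It shows that, for $k\le cd$, a single quantized projection of $O(k)$ bits can stand in for every $k$-bit protocol. Only the processing at the server depends on the protocol.

Our second result, Theorem~\ref{th:bits}, concerns the semi-random model of \cite{SC,HTB14}, with deterministic subspaces and uniformly distributed points. It determines the worst-case number of bits needed to assign a point, jointly in the dimension, the affinity, the number of subspaces, and the error probability, in the range where this number is at most $cd$. The new part is the lower bound. The upper bound adapts ideas from \cite{Raz,GS}.

Both results follow from Theorem~\ref{th:awgn}, which simulates a $k$-bit protocol from an additive Gaussian channel with signal energy $O(k)$.

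\section{Protocols and projection schemes}

A \emph{$k$-bit protocol} is a two-party protocol with private and shared randomness that exchanges at most $k$ bits on every pair of inputs. Its \emph{outcome} consists of the transcript and the shared randomness. A decision of the server becomes part of the outcome once it is announced. We use only the following standard property. Let the inputs be $\vy$ and $\mG$, and fix the shared randomness. Then there are at most $2^k$ transcripts $\omega$, and
\begin{equation}\label{eq:rect}
\PP[\omega\mid\vy,\mG]=f_\omega(\vy)\,g_\omega(\mG),\qquad 0\le f_\omega,g_\omega\le1 .
\end{equation}
We compare protocols with two one-way schemes.

\smallskip
{\bf The universal projection scheme:} The sensor holds $\vy\in\R^m$ and the server holds $\mG\in\R^{m\times s}$. Given a positive integer $\beta$ with $p=9\beta\le m$, they share a matrix $\mPh\in\R^{p\times m}$ of rank $p$ and a list of $8^p$ independent uniform unit vectors in $\R^p$. Both are chosen independently of the inputs.

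{\bf Step 1:} Orthonormalize the rows of $\mPh$. The sensor computes $\vx=\mPh\vy$.

{\bf Step 2:} The sensor selects a vector $\vb$ from the list by rejection sampling (cf.~\cite{HJMR}). Let $q_{\vx}$ be the density of $\ip{\vb}{\vx}$ for a uniform unit vector $\vb$. Let $\pi$ be the density of $\cN(\sqrt\beta,1)$ conditioned on $[0,2\sqrt\beta]$. Each entry $\vb$ is accepted with probability $\min\{1,4^{-p}(\pi/q_{\vx})(\ip{\vb}{\vx})\}$. The sensor sends the index of the first accepted entry, or an arbitrary index if there is none. This takes $3p$ bits.

{\bf Step 3:} The server computes $\vw=(\mPh\mG)^T\vb\in\R^s$.

\smallskip
{\bf The sign scheme:} The sensor holds a unit vector $\vy$, and the server holds the orthogonal projectors $\mP_\ell$ onto the $S_\ell$. They share $\mPh\in\R^{p\times m}$ with i.i.d.\ $\cN(0,1)$ entries.

{\bf Step 1:} The sensor sends the $p$ bits $\mathrm{sign}(\mPh\vy)$.

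{\bf Step 2:} The server computes $\vw=p^{-1/2}\mPh^T\mathrm{sign}(\mPh\vy)$ and returns an index $\ell$ maximizing $|\mP_\ell\vw|$.

\section{Main results}

We first describe the data model for the simulation result. Let $\mV^{(\ell)}\in\R^{s\times d_\ell}$, $\ell=1,\dots,L$, be arbitrary matrices with orthonormal columns. They fix the relative geometry of the subspaces and may be known to both parties. Put $d_{\min}=\min_\ell d_\ell$ and let $m\ge\max_\ell d_\ell$. The server holds $\mG\in\R^{m\times s}$ with i.i.d.\ $\cN(0,1)$ entries, and $S_\ell$ is the range of $\mG\mV^{(\ell)}$. A point with label $\ell$ is
\begin{equation}\label{eq:model}
\vy=\frac{\mG\mV^{(\ell)}\va+\sigma\ve}{\sqrt{1+\sigma^2}},
\end{equation}
where $\va$ is an independent uniform unit vector in $\R^{d_\ell}$ and $\sigma\ge0$. The noiseless case $\sigma=0$ is included. Some uncertainty about the orientation is indispensable, since a sensor that knew the subspaces could simply send $\ell$.

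\begin{theorem}\label{th:sim}
Let $k\ge1$ and $\delta\in(0,1/2)$ satisfy $k+\log(1/\delta)\le c\,d_{\min}$. There is an integer $\beta$, depending on $k$ and $\delta$ only, with
\[
p=9\beta\le\min\{C(k+\log(1/\delta)),\,d_{\min}\},
\]
such that the following holds. For every $k$-bit protocol there is a randomized map $K$ on $\R^s$ such that, under \eqref{eq:model} and for every $\ell$ and $\sigma\ge 0$, the outcome of the protocol is within total variation distance $\delta$ of $K(\vw)$. Here $\vw$ is produced by the universal projection scheme with parameter $\beta$.
\end{theorem}

The constants do not depend on $m$, $s$, $L$, the number of rounds, or the arrangement. In particular, the subspaces may intersect and may be arbitrarily close. Since $\mG$ is rotationally invariant, any $\mPh$ of rank $p$ will do, including plain subsampling of coordinates.

We turn to the semi-random model. The affinity of two $d$-dimensional subspaces is $\aff(S_\ell,S_{\ell'})=\|\mP_\ell\mP_{\ell'}\|_F/\sqrt d$ \cite{SC}. Let $k^\star(d,\alpha,L,\delta)$ be the least $k$ such that, for every $m$, some $k$-bit protocol has the following property. Whenever the server holds $L$ subspaces of $\R^m$ of dimension $d$ and pairwise affinity at most $\alpha$, and the sensor holds a uniform unit vector from any one of them, the server identifies that subspace with probability at least $1-\delta$. The server need not announce its decision.

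\begin{theorem}\label{th:bits}
Let $L\ge2$, $0<\alpha<1$, and $0<\delta\le1/10$, and suppose that $\log(L/\delta)\le c_0\,d(1-\alpha^2)$, where $c_0>0$ is a numerical constant. Then
\[
c\,\sqrt{\frac{d\log(L/\delta)}{1-\alpha^2}}\;\le\;k^\star(d,\alpha,L,\delta)\;\le\;C\,\sqrt{\frac{d\log(L/\delta)}{1-\alpha^2}} .
\]
The upper bound is achieved by the sign scheme.
\end{theorem}

The lower bound carries over to clustering. Consider more than $L$ sensors, each holding one point, and a scheme that recovers the segmentation with probability $1-\delta$ for all such arrangements and all labelings. A server that knows the subspaces can play the part of all sensors but one, using points of its own from every subspace. The segmentation then reveals the remaining label. Hence every sensor needs a budget of at least $k^\star$ bits.

The scope of the theorems is limited in three ways. First, they concern a server that knows the subspaces. They do not assert that the algorithms of \cite{HTB14,HTB17} work for $p<d$, where the projected subspaces fill $\R^p$. Second, the simulation is not claimed to be computationally efficient, and its constants are large. Third, Theorem~\ref{th:sim} cannot hold without a condition on $d_{\min}$. For two lines and $\sigma=0$, the server knows $\vy$ up to four possibilities, and a short hash separates the lines however close they are.

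\section{Proof of Theorem \ref{th:sim}}

For $\vz\in\R^s$ with $|\vz|\le1$, consider the inputs $\mG$ and
\begin{equation}\label{eq:z}
\vy=\mG\vz+\sqrt{1-|\vz|^2}\,\ve .
\end{equation}
Model \eqref{eq:model} is the case $\vz=\mV^{(\ell)}\va/\sqrt{1+\sigma^2}$. The following result is proved in Section~\ref{sec:awgn}. Throughout, $C_1=32\cdot6000^2$.

\begin{theorem}\label{th:awgn}
Let $J$ be a positive even integer and $\beta=C_1J$. For every $k$-bit protocol there is a randomized map $K$ on $\R^s$ with the following property. Let $\vz$ be a random vector in the unit ball, independent of $\mG$, and suppose that an independent copy $\vz'$ satisfies
\begin{equation}\label{eq:spread}
\E\,e^{\beta\ip{\vz}{\vz'}}\le e^{J/2}.
\end{equation}
Then the outcome of the protocol under \eqref{eq:z} is within total variation distance $3\cdot2^ke^{-J/4}$ of $K(\sqrt\beta\,\vz+\ve)$.
\end{theorem}

Condition \eqref{eq:spread} holds for every deterministic $\vz$ with $|\vz|^2\le1/(2C_1)$. Moreover, independent uniform unit vectors $\va,\va'$ in $\R^d$ satisfy
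\begin{equation}\label{eq:mgf}
\E\,e^{t\ip{\va}{\va'}}\le e^{t^2/(2d)},\qquad t\in\R .
\end{equation}
Thus \eqref{eq:spread} holds in model \eqref{eq:model} as soon as $C_1\beta\le d_{\min}$.

To deduce Theorem~\ref{th:sim}, we show that the universal projection scheme realizes the channel $\vz\mapsto\sqrt\beta\,\vz+\ve$. Fix $\vz$. As $\mPh$ has orthonormal rows, $\vx\sim\cN(\mathbf 0,\mI)$ and $\mPh\mG=\vx\vz^T+\mA$, where $\mA$ is independent of $\vx$ and has i.i.d.\ rows with distribution $\cN(\mathbf 0,\mI-\vz\vz^T)$. The unit vector $\vb$ is chosen without access to $\mA$. Therefore
\[
\vw=\ip{\vb}{\vx}\,\vz+\mA^T\vb ,
\]
where $\mA^T\vb\sim\cN(\mathbf 0,\mI-\vz\vz^T)$ is independent of $\ip{\vb}{\vx}$. If $\ip{\vb}{\vx}$ were exactly $\cN(\sqrt\beta,1)$, then $\vw$ would be exactly $\cN(\sqrt\beta\,\vz,\mI)$.

By \cite[Lem.~1]{LM}, for positive semidefinite $\mM$ with spectral norm at most one, each of the inequalities
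\begin{equation}\label{eq:LM}
-2\|\mM\|_F\sqrt t\le\ve^T\mM\ve-\operatorname{tr}\mM\le2\|\mM\|_F\sqrt t+2t
\end{equation}
fails with probability at most $e^{-t}$. Hence $4.5\beta\le|\vx|^2\le16\beta$ with probability at least $1-2e^{-\beta/2}$. On this event, for $0\le t\le2\sqrt\beta$,
\[
q_{\vx}(t)\ge\frac{1}{2|\vx|}\Big(1-\frac{t^2}{|\vx|^2}\Big)^{(p-3)/2}\ge\frac{3^{-p}}{8\sqrt\beta}\ge4^{-p}.
\]
Since $\pi\le1$, the minimum in Step 2 is then attained by its second argument. Each entry is accepted with probability $4^{-p}$, and an accepted entry has $\ip{\vb}{\vx}\sim\pi$. No entry is accepted with probability at most $e^{-2^p}$. Finally, $\pi$ is within total variation distance $e^{-\beta/2}$ of $\cN(\sqrt\beta,1)$. So $\vw$ is within distance $4e^{-\beta/2}$ of $\sqrt\beta\,\vz+\ve$.

Take $J$ to be the least even integer exceeding $4\log(7\cdot2^k/\delta)$. The hypothesis of Theorem~\ref{th:sim} gives $C_1\beta\le d_{\min}$, and the total error is at most $3\cdot2^ke^{-J/4}+4e^{-\beta/2}\le\delta$. \qed

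\smallskip
Theorem~\ref{th:awgn} also recovers the lower bound of \cite{Wang}. Take $m=s=2d$, let $H$ be spanned by the first $d$ columns of $\mG$, and let $\vz$ be a uniform unit vector on either the first or the last $d$ coordinates. Then $\vy/|\vy|$ is either uniform on the sphere of $H$ or independent of $H$. In both cases the channel output has $\chi^2$-divergence at most $e^{\beta^2/(2d)}-1$ from $\cN(\mathbf 0,\mI)$. So $o(\sqrt d)$ bits cannot distinguish a point of $H$ from an independent point, and by symmetry the same is true of $H^\perp$.

\section{Proof of Theorem \ref{th:awgn}}\label{sec:awgn}

We invert the Gaussian channel on polynomials of degree at most $J$. This produces a simulator whose ``probabilities'' sum to one but may be negative. The work lies in showing that their negative parts are exponentially small.

We write $f^{=j}$ for the degree-$j$ component of $f$ in its Hermite or Fourier--Walsh expansion. We use hypercontractivity \cite[Chs.~9, 11]{OD} in the following form, valid also for complex-valued $f$:
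\begin{equation}\label{eq:hyp}
\|f^{=j}\|_2\le2^{j/2}\|f\|_{3/2},\qquad\|f^{=j}\|_3\le2^{j/2}\|f^{=j}\|_2 .
\end{equation}

\subsection{Reduction to a positivity statement}

Let $f:\R^m\to[0,1]$ and $g:\R^{m\times s}\to[0,1]$, and put $F(\vz)=\E[f(\vy)g(\mG)]$ under \eqref{eq:z}. Both $\vy$ and $\mG$ are standard Gaussian, and row $i$ of $\mG$ has covariance $\vz$ with $y_i$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
F(\vz)=\sum_{j\ge0}\frac1{j!}\big\langle\E[\nabla^jf]\otimes\vz^{\otimes j},\E[\nabla^jg]\big\rangle
=:\sum_{j\ge0}\ip{\mT_j}{\vz^{\otimes j}} .
\end{equation}
For nonsmooth $f$, the Hermite coefficient tensor $\E[\nabla^jf]$ is defined by integration by parts. Parseval's identity reads $\sum_j\|\E[\nabla^jf]\|_F^2/j!=\|f\|_2^2$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:T}
\sum_j\|\mT_j\|_F\le\|f\|_2\|g\|_2\le1 .
\end{equation}

For a function $P$ analytic near the origin, let $\cW P$ be the unique polynomial such that $\E[(\cW P)(\sqrt\beta\,\vz+\ve)]$ is the Taylor polynomial of $P$ of degree $J$. The map $\cW$ is linear, depends on finitely many Taylor coefficients, and satisfies $\cW1=1$.

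\begin{proposition}\label{pr:pos}
For all $f,g$ with values in $[0,1]$, we have $\|(\cW F)^-\|_2\le2e^{-J/2}$.
\end{proposition}

We first show that Proposition~\ref{pr:pos} implies the theorem. The map $K$ can draw the shared randomness itself, so we may fix it. Let $F_\omega$ correspond to the pair $(f_\omega,g_\omega)$ in \eqref{eq:rect}, and let $h_\omega=\cW F_\omega$. Since $\sum_\omega F_\omega=1$ on the unit ball, we have $\sum_\omega h_\omega=1$. Define
\[
K(\omega\mid\vw)=\frac{h_\omega^+(\vw)}{\sum_{\omega'}h_{\omega'}^+(\vw)} .
\]
The denominator equals $1+\sum_\omega h_\omega^-(\vw)$, so $\sum_\omega|K(\omega\mid\vw)-h_\omega(\vw)|\le2\sum_\omega h_\omega^-(\vw)$.

Let $\vw=\sqrt\beta\,\vz+\ve$ and $X=\ip{\vz}{\vz'}$. The density of $\vw$ with respect to $\cN(\mathbf 0,\mI)$ has second moment $\E e^{\beta X}\le e^{J/2}$. Proposition~\ref{pr:pos} and the Cauchy--Schwarz inequality therefore give $\E h_\omega^-(\vw)\le2e^{-J/4}$.

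Next, all moments $\E X^j=\|\E\vz^{\otimes j}\|_F^2$ are nonnegative. Thus \eqref{eq:spread} implies $\E X^J\le J!\,\beta^{-J}e^{J/2}\le e^{-J}$. As $|X|\le1$ and $J$ is even, $\E X^j\le e^{-J}$ for all $j>J$. By \eqref{eq:mehler} and \eqref{eq:T}, we get $|\E F_\omega(\vz)-\E h_\omega(\vw)|\le e^{-J/2}$. The total variation distance is therefore at most $\frac12\,2^k(4e^{-J/4}+e^{-J/2})\le3\cdot2^ke^{-J/4}$.

\subsection{Two lemmata}

For the rest of this section, $\|\cdot\|$ means $\|\cdot\|_{3/2}$, applied to the Euclidean norm in the case of vector-valued functions. We set
\[
\lambda=e^{1/8},\qquad\eta^2=10^{-3},\qquad\rho=\eta^2/3=1/3000 .
\]
The first lemma writes an affine function as a nonnegative combination of Gaussian likelihoods. It is a Gaussian counterpart of the fast coin simulations in \cite{NP}, and its proof uses Blackwell's sequential estimator \cite{Bla}.

\begin{lemma}\label{le:coin}
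There are functions $\varphi_{\nu,\pm}:\R^\nu\to[0,2]$, $\nu\ge1$, such that $\sum_\nu\lambda^\nu\|\varphi_{\nu,\pm}\|\le20$ and, for $|x|<1$,
\[
\sum_{\nu\ge1}\E\,\varphi_{\nu,\pm}(x+e_1,\dots,x+e_\nu)=1\pm x/3 .
\]
\end{lemma}

\begin{proof}
Under $\PP_x$, let $W$ be a Brownian motion with drift $x$, started at $0$. The stopping time $\tau=\inf\{t\ge1:|W_t|\le t\}$ is almost surely finite for $|x|<1$. Put $Y=\E_0[W_1\mid\tau,W_\tau]$. The likelihood ratio at time $\tau$ is $\exp(xW_\tau-x^2\tau/2)$, a function of $(\tau,W_\tau)$. Hence $\E_xY=\E_xW_1=x$.

We claim that $|Y|<3$. If $\tau=1$, then $|Y|\le1$. Otherwise, by symmetry, suppose that $W_\tau=\tau$, so that $W_1=1+a$ with $a>0$. By the first-passage formula for Brownian motion with drift $-1$, the joint density of $a$ and $u=\tau-1$ is proportional to
\[
e^{-(1+a)^2/2}\cdot a\,u^{-3/2}e^{-(a-u)^2/(2u)} .
\]
For fixed $u$, this is proportional to $a\,e^{-a^2(1+1/u)/2}$, a Rayleigh density with mean at most $\sqrt{\pi/2}$. So $|Y|\le1+\sqrt{\pi/2}<3$.

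Let $\varphi_{\nu,\pm}$ be the conditional expectation, under $\PP_0$, of $(1\pm Y/3)\,1\{\lceil\tau\rceil=\nu\}$ given the first $\nu$ unit-time increments of $W$. The likelihood ratio at time $\nu$ is a function of these increments, so the stated identity holds. For $\nu\ge2$, we have $\PP_0[\lceil\tau\rceil=\nu]\le\PP_0[|W_{\nu-1}|>\nu-1]\le e^{-(\nu-1)/2}$. Thus $\|\varphi_{\nu,\pm}\|\le\|\varphi_{\nu,\pm}\|_2\le2e^{-(\nu-1)/4}$ for all $\nu\ge1$. The weighted sum is at most $2e^{1/8}/(1-e^{-1/8})<20$.
\end{proof}

The second lemma says that a nonnegative function can be correlated with a variable only if averaging over that variable lowers its $L^{3/2}$ norm.

\begin{lemma}\label{le:drop}
Let $X\ge0$ have mean $\mu$, and let $\E Z=0$, $\E Z^2=1$, and $\E Z^4\le3$. Then
\[
(\E XZ)^2\le6\sqrt\mu\,\big(\E X^{3/2}-\mu^{3/2}\big).
\]
\end{lemma}

\begin{proof}
We may assume $\mu>0$. We have
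\[
X^{3/2}-\mu^{3/2}-\tfrac32\sqrt\mu\,(X-\mu)=(\sqrt X-\sqrt\mu)^2\big(\sqrt X+\tfrac12\sqrt\mu\big)\ge\frac{(X-\mu)^2}{2(\sqrt X+\sqrt\mu)} .
\]
By the Cauchy--Schwarz inequality, $(\E(X-\mu)Z)^2\le2(\E X^{3/2}-\mu^{3/2})\,\E[(\sqrt X+\sqrt\mu)Z^2]$. The last expectation is at most $(\sqrt3+1)\sqrt\mu$.
\end{proof}

\subsection{A nonnegative decomposition}

We split each coordinate of $\vy$ and each row of $\mG$ into $2n$ small increments, and we remove their correlations one at a time. For $a\in\{1,\dots,m\}\times\{1,\dots,2n\}$, let $\xi_a$ be a uniform sign and let $\vga_a$ be standard Gaussian in $\R^s$. Let $\vth_1,\vth_2,\dots$ be further standard Gaussian vectors in $\R^s$, which represent uses of the Gaussian channel. All these variables are independent. We call the first component of $a$ its \emph{row}. Indices with second component larger than $n$ form the set $I_{\rm res}$ and are never removed.

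A \emph{state} $(I,t,f,g)$ consists of
\begin{itemize}
\item a set $I$ of indices disjoint from $I_{\rm res}$, and an integer $t\ge0$;
\item a function $f\ge0$ of $(\xi_a)_{a\in I\cup I_{\rm res}}$ that is symmetric in the variables of each row;
\item a function $g\ge0$ of $(\vga_a)_{a\in I\cup I_{\rm res}}$ and $\vth_1,\dots,\vth_t$, with $\|g\|<\infty$.
\end{itemize}
Its \emph{weight} is $\lambda^t\|f\|\,\|g\|$. Extend $\ip{\cdot}{\cdot}$ bilinearly to $\mathbb C^s$, and define
\begin{align*}
\Lambda_t(\vz)&=\prod_{i\le t}\exp\big(\ip{\vth_i}{\vz}-\tfrac12\ip{\vz}{\vz}\big),\\
B_{I,t}[f,g](\vz)&=\E\Big[f\,g\,\Lambda_t(\vz)\prod_{a\in I}\big(1+\rho\,\xi_a\ip{\vga_a}{\vz}\big)\Big].
\end{align*}
For a function $\psi$ of $\vth_1,\dots,\vth_t$, write $\hat\psi(\vz)=\E[\psi\,\Lambda_t(\vz)]$. For real $\vz$, the factor $\Lambda_t(\vz)$ shifts the mean of each $\vth_i$ to $\vz$. On the complex ball $\mathbb D=\{\vz\in\mathbb C^s:|\vz|^2\le1/8\}$,
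\begin{equation}\label{eq:L3}
\|\Lambda_t(\vz)\|_3=\exp\big(t|\mathrm{Re}\,\vz|^2+t|\mathrm{Im}\,\vz|^2/2\big)\le\lambda^t .
\end{equation}
By H\"older's inequality, any series of terms $B_{I,t}[f,g]$ with summable weights converges absolutely and uniformly on $\mathbb D$, for fixed $n$. The same holds for $\sum_j\hat\psi_j$ in the next statement. Identities between such series therefore extend from real $\vz$ to $\mathbb D$.

\begin{proposition}\label{pr:dec}
For every state $(I,t,f,g)$ of weight $w$, there are functions $\psi_j\ge0$ of $\vth_1,\dots,\vth_j$, $j\ge0$, such that
\[
\sum_j\lambda^j\|\psi_j\|\le w,\qquad
\sup_{\mathbb D}\Big|B_{I,t}[f,g]-\sum_j\hat\psi_j\Big|\le n^{-1/6}\Big(8+\frac{|I|}n\Big)w .
\]
\end{proposition}

\begin{proof}
We use induction on $|I|$. If $I$ is empty, take $\psi_t=\E[f]\,\E[g\mid\vth_1,\dots,\vth_t]$ and let all other $\psi_j$ vanish.

Otherwise, fix $a\in I$, let $I'=I\setminus\{a\}$, and normalize so that $\|f\|=\|g\|=1$. Write $f=f_0+\xi_af_1$, where $f_0$ and $f_1$ do not depend on $\xi_a$. Then $|f_1|\le f_0$. Let $g_0$ and $\vg_1$ be the averages of $g$ and $g\,\vga_a$ over $\vga_a$. Averaging over $\xi_a$ and $\vga_a$ replaces $fg\,(1+\rho\,\xi_a\ip{\vga_a}{\vz})$ by
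\begin{equation}\label{eq:avg}
f_0g_0+\rho f_1\ip{\vg_1}{\vz} .
\end{equation}
Put
\[
\Delta_f=1-\E f_0^{3/2},\qquad\Delta_g=1-\E g_0^{3/2},\qquad\vv=\vg_1\,1\{|\vg_1|\le g_0\} .
\]
Both $\Delta_f$ and $\Delta_g$ lie in $[0,1]$. Apply Lemma~\ref{le:drop} conditionally on the other variables, with $Z=\xi_a$ and $Z=\ip{\vga_a}{\vg_1}/|\vg_1|$, respectively. With the convention $0/0=0$, this gives
\begin{equation}\label{eq:fisher}
\E\big[f_1^2/\sqrt{f_0}\big]\le6\Delta_f,\qquad\E\big[|\vg_1|^2/\sqrt{g_0}\big]\le6\Delta_g .
\end{equation}
H\"older's inequality yields $\E|\vg_1|^{3/2}\le(6\Delta_g)^{3/4}(\E g_0^{3/2})^{1/4}$, and similarly for $f_1$. Where $|\vg_1|>g_0$, we have $|\vg_1|^{3/2}\le|\vg_1|^2/\sqrt{g_0}$. Hence
\begin{equation}\label{eq:norms}
\|f_1\|\le\sqrt{6\Delta_f},\qquad\|\vv\|\le\sqrt{6\Delta_g},\qquad\|\vg_1-\vv\|\le(6\Delta_g)^{2/3} .
\end{equation}

{\bf Step 1 (splitting into nonnegative products):} Let $\vu=\vv/|\vv|$, or a fixed unit vector where $\vv=\mathbf 0$. Since $\eta^2=3\rho$,
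\begin{align}
f_0g_0+\rho f_1\ip{\vv}{\vz}
&=\frac12\sum_\pm\big(f_0\pm\eta|f_1|\big)\big(g_0\mp\eta|\vv|\big)\nonumber\\
&\quad+\eta^2\sum_\pm f_1^\pm\,|\vv|\Big(1\pm\frac{\ip{\vu}{\vz}}3\Big).\label{eq:key}
\end{align}
Indeed, the first line on the right equals $f_0g_0-\eta^2|f_1||\vv|$, and the second equals $\eta^2|f_1||\vv|+\rho f_1\ip{\vv}{\vz}$. All factors in the first line are nonnegative and free of $\vz$. For the second line we use Lemma~\ref{le:coin} with new channel variables, and set
\[
g_{\nu,\pm}=|\vv|\,\varphi_{\nu,\pm}\big(\ip{\vu}{\vth_{t+1}},\dots,\ip{\vu}{\vth_{t+\nu}}\big)\ge0 .
\]
Given the old variables, the arguments of $\varphi_{\nu,\pm}$ are i.i.d.\ standard Gaussian, so $\|g_{\nu,\pm}\|=\|\vv\|\,\|\varphi_{\nu,\pm}\|$. For real $\vz$, the factor $\Lambda_{t+\nu}(\vz)$ shifts their means to $\ip{\vu}{\vz}$. From \eqref{eq:avg} and \eqref{eq:key} we obtain, on $\mathbb D$,
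\begin{align}
B_{I,t}[f,g]&=\frac12\sum_\pm B_{I',t}\big[f_0\pm\eta|f_1|,\;g_0\mp\eta|\vv|\big]\nonumber\\
&\quad+\eta^2\sum_\pm\sum_{\nu\ge1}B_{I',t+\nu}\big[f_1^\pm,g_{\nu,\pm}\big]+R,\label{eq:rec}
\end{align}
where $R(\vz)=\rho\,B_{I',t}[f_1,\ip{\vg_1-\vv}{\vz}](\vz)$. The new functions of the signs are again symmetric in each row. So all terms other than $R$ come from states with index set $I'$.

{\bf Step 2 (the total weight decreases):} For $|x|\le1$, we have $(1+x)^{3/2}\le1+3x/2+x^2/2$. Together with \eqref{eq:fisher}, this gives
\[
\frac12\sum_\pm\E\big(f_0\pm\eta|f_1|\big)^{3/2}\le1-\Delta_f+3\eta^2\Delta_f\le1-\Delta_f/2 .
\]
By concavity, the two numbers $\|f_0\pm\eta|f_1|\|$ have mean at most $1-\Delta_f/3$. By the triangle inequality, they differ from their mean by at most $\eta\|f_1\|$. The same bounds hold for $\|g_0\mp\eta|\vv|\|$, with $\Delta_g$ and $\vv$. The weights in \eqref{eq:rec}, multiplied by their coefficients and divided by $\lambda^t$, therefore sum to at most
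\begin{align}
&\Big(1-\frac{\Delta_f}3\Big)\Big(1-\frac{\Delta_g}3\Big)+(1+2\cdot20)\,\eta^2\|f_1\|\,\|\vv\|\nonumber\\
&\qquad\le1-\frac{\Delta_f+\Delta_g}4+123\,\eta^2(\Delta_f+\Delta_g)\le1-\frac{\Delta_g}8 .\label{eq:weight}
\end{align}
Here we used Lemma~\ref{le:coin} and \eqref{eq:norms}.

{\bf Step 3 (the remainder):} Averaging over the signs gives $R(\vz)=\rho\,\E[\ip{\vg_1-\vv}{\vz}\,Q\,\Lambda_t(\vz)]$, where
\[
Q=\sum_{S\subseteq I'}\rho^{|S|}\,\E\Big[f_1\prod_{a'\in S}\xi_{a'}\Big]\prod_{a'\in S}\ip{\vga_{a'}}{\vz} .
\]
The quantity $\|f_1^{=j}\|_2^2$ is the sum of the squared Fourier coefficients of $f$ over the sets of size $j+1$ that contain $a$. By symmetry, this sum is the same for each of the at least $n$ remaining indices in the row of $a$. With \eqref{eq:hyp}, it follows that
\[
\|f_1^{=j}\|_2^2\le\frac{j+1}n\,\|f^{=j+1}\|_2^2\le\frac{(j+1)\,2^{j+1}}n .
\]
The terms of $Q$ are orthogonal, and the term indexed by $S$ has Hermite degree $|S|$. Using \eqref{eq:hyp} again, we get for $\vz\in\mathbb D$
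\[
\|Q\|_3\le\sum_{j\ge0}2^{j/2}\rho^j\|f_1^{=j}\|_2\le\sqrt{\frac2n}\sum_{j\ge0}\sqrt{j+1}\,(2\rho)^j\le\frac2{\sqrt n} .
\]
The variables $Q$ and $\Lambda_t(\vz)$ are independent. H\"older's inequality, \eqref{eq:L3}, and \eqref{eq:norms} now give
\begin{equation}\label{eq:R}
\sup_{\mathbb D}|R|\le2\rho\,\lambda^tn^{-1/2}(6\Delta_g)^{2/3}
\le\lambda^tn^{-1/6}\,\Delta_g^{2/3}\,n^{-1/3}\le\lambda^tn^{-1/6}\Big(\Delta_g+\frac1n\Big).
\end{equation}

{\bf Step 4 (induction):} Apply the induction hypothesis to each state in \eqref{eq:rec}, and add up the resulting functions $\psi_j$ with the coefficients in \eqref{eq:rec}. The first assertion follows from \eqref{eq:weight}. By \eqref{eq:weight} and \eqref{eq:R}, the error is at most $\lambda^tn^{-1/6}$ times
\[
\Delta_g+\frac1n+\Big(1-\frac{\Delta_g}8\Big)\Big(8+\frac{|I|-1}n\Big)\le8+\frac{|I|}n .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pr:pos}}

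By \eqref{eq:T}, the polynomial $\cW F$ depends continuously on $f,g\in L^2$. After Gaussian smoothing, we may therefore assume that $f$ and $g$ have bounded derivatives of all orders.

Let $f_n$ be $f$ evaluated at the vector with entries $(2n)^{-1/2}\sum_l\xi_{(i,l)}$. Let $g_n$ be $g$ evaluated at the matrix with rows $(2n)^{-1/2}\sum_l\vga_{(i,l)}$. Let $I$ consist of all $mn$ indices outside $I_{\rm res}$. The state $(I,0,f_n,g_n)$ has weight at most one. The degree-$j$ part of $B_{I,0}[f_n,g_n]$ is
\[
\rho^j\sum_{S\subseteq I,\,|S|=j}\E\Big[f_n\prod_{a\in S}\xi_a\Big]\;\E\Big[g_n\prod_{a\in S}\ip{\vga_a}{\vz}\Big].
\]
Let $\mu=(\mu_1,\dots,\mu_m)$ count the elements of $S$ in each row. As $n\to\infty$, there are $(1+o(1))\,n^j/\mu!$ sets with a given $\mu$. The first expectation is an averaged $j$-fold central difference. By the central limit theorem, it equals $(2n)^{-j/2}(\E[\partial^\mu f]+o(1))$. By Gaussian integration by parts, the second equals $(2n)^{-j/2}\,\E[\prod_i\ip{\vz}{\nabla_i}^{\mu_i}g]$, where $\nabla_i$ is the gradient in row $i$. Comparing with \eqref{eq:mehler}, we see that the Taylor coefficients of $B_{I,0}[f_n,g_n]$ converge to those of $F(\rho\vz/2)$.

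Proposition~\ref{pr:dec} provides functions $\psi_t\ge0$, depending on $n$, with $\sum_te^{t/8}\|\psi_t\|\le1$ and error at most $(8+m)n^{-1/6}$ on $\mathbb D$. By Cauchy's estimates, the Taylor coefficients of $\sum_t\hat\psi_t(2\vz/\rho)$ converge to those of $F$. Let $H_t=\cW[\hat\psi_t(2\,\cdot/\rho)]$. Then $\sum_tH_t\to\cW F$ in $L^2$ as $n\to\infty$. It thus suffices to prove that
\begin{equation}\label{eq:Ht}
\|H_t^-\|_2\le2e^{-J/2}\,e^{t/8}\|\psi_t\|\qquad\text{for all }t\ge0 .
\end{equation}

The function $H_0$ is a nonnegative constant. For $t\ge1$, let $\chi\ge0$ be the conditional expectation of $\psi_t$ given $t^{-1/2}\sum_{i\le t}\vth_i$, regarded as a function on $\R^s$. Then $\|\chi\|\le\|\psi_t\|$ and $\hat\psi_t(\vz)=\E\chi(\sqrt t\,\vz+\ve)$. The map $\vz\mapsto\E\chi^{=j}(\vz+\ve)$ is homogeneous of degree $j$. Since $\beta=32J(2/\rho)^2$, it follows that
\[
H_t=\sum_{j\le J}\zeta^j\chi^{=j},\qquad\zeta=\frac2\rho\sqrt{\frac t\beta}=\sqrt{\frac t{32J}} .
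\]
By \eqref{eq:hyp}, $\|\zeta^j\chi^{=j}\|_2\le2^{-j}\big(t/(4J)\big)^{j/2}\|\psi_t\|$ for every $j$.

Suppose first that $t\le4J$. The full series $\sum_{j\ge0}\zeta^j\chi^{=j}(\vw)$ equals $\E\chi(\zeta\vw+\sqrt{1-\zeta^2}\,\ve)$, which is nonnegative. Hence $\|H_t^-\|_2\le\sum_{j>J}2^{-j}\|\psi_t\|=2^{-J}\|\psi_t\|$.

If $t>4J$, we use $x\le e^{x-1}$ to get
\[
\|H_t\|_2\le2\Big(\frac t{4J}\Big)^{J/2}\|\psi_t\|\le2e^{t/8-J/2}\|\psi_t\| .
\]
This proves \eqref{eq:Ht}, and with it Proposition~\ref{pr:pos} and Theorem~\ref{th:awgn}. \qed

\section{Proof of Theorem \ref{th:bits}}

Set $k_0=\sqrt{d\log(L/\delta)/(1-\alpha^2)}$ and take $c_0\le1$. The hypothesis gives
\begin{equation}\label{eq:range}
k_0\le\sqrt{c_0}\,d,\qquad\log(L/\delta)\le\sqrt{c_0}\,k_0,\qquad d(1-\alpha^2)\ge1 .
\end{equation}

\subsection{Lower bound}

Let $r=\lfloor d(1-\alpha^2)\rfloor+1$. Then $r\le d$, $r\le2d(1-\alpha^2)$, and $(d-r)/d<\alpha^2$. Write $\R^s$ as an orthogonal sum $E_0\oplus E_1\oplus\dots\oplus E_L$, with $\dim E_0=d-r$ and $\dim E_\ell=r$ for $\ell\ge1$. Let $\mV^{(\ell)}$ be an orthonormal basis of $E_0\oplus E_\ell$. Consider \eqref{eq:model} with $\sigma=0$ and a uniformly random label.

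As $m\to\infty$, $\mG^T\mG/m$ converges to $\mI$ in probability. So the affinities of the $S_\ell$ converge to $\sqrt{(d-r)/d}<\alpha$. The condition number of $\mG\mV^{(\ell)}$ converges to one. Hence the conditional law of $\vy/|\vy|$ given $\mG$ and $\ell$ approaches the uniform law on the sphere of $S_\ell$ in total variation. For large $m$, a protocol attaining $k^\star$ therefore errs with probability at most $1.4\,\delta$ in this model.

Let the server announce its decision, so that $k=k^\star+\lceil\log_2L\rceil$ bits are used. Let $J$ be the least even integer exceeding $4\log(6\cdot2^k/\delta)$, and let $\beta=C_1J\le C(k^\star+\log(L/\delta))$. It suffices to show that $\beta\ge ck_0$, because by \eqref{eq:range} the term $\log(L/\delta)$ can be absorbed when $c_0$ is small.

If $C_1\beta>d$, the claim follows from \eqref{eq:range}. Otherwise Theorem~\ref{th:awgn} applies, and the label can be decoded from $\vw=\sqrt\beta\,\vz+\ve$ with error probability at most $1.9\,\delta$. Reveal to the decoder the component of $\vz$ in $E_0$. It is independent of the label and determines the norm $b$ of the remaining component. Since $\E b^2=r/d$, we have $b^2\le20r/d$ with probability at least $0.95$. Hence there is a value of the revealed component for which $b^2\le20r/d$ and the conditional error probability is at most $2\delta$. Fix this value.

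The component of $\vw$ in $E_0$ is now irrelevant. Under label $\ell$, the rest of $\vw$ has a density $Z_\ell$ with respect to the standard Gaussian measure, and $Z_\ell$ depends only on the component in $E_\ell$. Under the standard Gaussian measure the $Z_\ell$ are thus i.i.d.\ with mean one. By \eqref{eq:mgf},
\[
\E Z_\ell^2\le e^{\beta^2b^4/(2r)}\le e^\Gamma,\qquad\Gamma=400\,\beta^2(1-\alpha^2)/d .
\]

We bound $\Gamma$ from below in two ways. First, the success probability is at most $L^{-1}\E\max_\ell Z_\ell\le\sqrt{e^\Gamma/L}$. It is at least $0.8$, so $\Gamma\ge\log(0.64L)$.

Second, pairing each label with its cyclic successor shows that the error probability is at least
\[
\tfrac12\,\E\min(Z_1,Z_2)\ge\tfrac14\big(\E\sqrt{Z_1Z_2}\big)^2=\tfrac14\big(\E\sqrt{Z_1}\big)^4\ge\tfrac14e^{-2\Gamma} .
\]
The first inequality is Cauchy--Schwarz with $\E\max(Z_1,Z_2)\le2$. The last follows from $1=\E Z_1\le(\E\sqrt{Z_1})^{2/3}(\E Z_1^2)^{1/3}$. So $\Gamma\ge\frac12\log(1/(8\delta))$.

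As $L\ge2$ and $\delta\le1/10$, the two bounds give $\Gamma\ge c\log(L/\delta)$, that is, $\beta\ge ck_0$.

\subsection{Upper bound}

Let $\vy$ be uniform on the sphere of $S_\ell$, and apply the sign scheme. Given $\vy$, the matrix $\mPh(\mI-\vy\vy^T)$ is independent of $\mPh\vy$. We can therefore write
\[
\vw=T\vy+\ve,\qquad T=p^{-1/2}\sum_i|(\mPh\vy)_i|-\ip{\vy}{\ve},
\]
with one standard Gaussian vector $\ve$, independent of $(\vy,\mPh\vy)$, which we keep fixed for the rest of the proof. Given $\vy$, the variable $T$ is a $\sqrt2$-Lipschitz function of standard Gaussians with mean $\sqrt{2p/\pi}$. So $T\ge\sqrt p/2$ except with probability $e^{-cp}$.

Fix $\ell'\ne\ell$, and put $\mD=\mP_\ell-\mP_{\ell'}$ and $\kappa=1-\aff^2(S_\ell,S_{\ell'})\ge1-\alpha^2$. Then $\operatorname{tr}\mD=0$, $\|\mD\|_F^2=2d\kappa$, and $\mD$ has spectral norm at most one. Let $\Delta=\vy^T\mD\vy=|\mD\vy|^2$. This is a quadratic form in a uniform unit vector of $\R^d$, with eigenvalues in $[0,1]$ and trace $d\kappa$. Representing that vector as a normalized Gaussian and using \eqref{eq:LM}, we get $\Delta\ge\kappa/4$ except with probability $2e^{-cd\kappa}$. Given such a $\vy$, we have $\ip{\mD\vy}{\ve}\ge-\sqrt p\,\Delta/8$ except with probability $e^{-cp\kappa}$. On these events,
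\[
|\mP_\ell\vw|^2-|\mP_{\ell'}\vw|^2=T^2\Delta+2T\ip{\mD\vy}{\ve}+\ve^T\mD\ve\ge\frac{p\kappa}{32}+\ve^T\mD\ve .
\]
The Hanson--Wright inequality \cite{RV} gives $\PP[|\ve^T\mD\ve|\ge t]\le2\exp(-c\min\{t^2/\|\mD\|_F^2,\,t\})$. We take $t=p\kappa/32$ and note that $p\ge\min\{d,p^2/d\}$. A union bound over $\ell'$ shows that the error probability is at most
\[
CL\exp\big(-c(1-\alpha^2)\min\{d,\,p^2/d\}\big).
\]
This is at most $\delta$ for $p=\lceil Ck_0\rceil$, provided that $c_0$ is small enough. \qed

\end{document}
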